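\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\mi}{m_{\text{in}}}
\newcommand{\mo}{m_{\text{out}}}

\begin{document}
\begin{center}
{\LARGE\bf A short proof of consistency for the\\[4pt] baseline-value test of community structure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A network has community structure when its nodes fall into groups that are denser inside than between. Yanchenko and Sengupta proposed a test for this feature, and their main theorem says that both of its error probabilities vanish. We give a shorter, self-contained proof in which one tail bound and one identity handle both hypotheses. The original statement needs a correction: its type-I error claim can fail when the baseline value is zero, the network is dense and the number of communities is bounded. We give counterexamples in that case and repair it by changing one constant. In all other cases we prove the theorem with the original cutoff, and the type-I error guarantee needs no sparsity assumption.
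\end{abstract}

\section{Introduction}

Social, biological and technological networks often contain groups of nodes that are well connected internally and only loosely connected to each other. Finding these \emph{communities} is a routine part of network analysis. An algorithm that searches over exponentially many partitions, however, will find apparent communities even in pure noise. For example, if every pair of nodes is linked by the toss of a fair coin, the best split of the nodes is still denser inside than between. A test for community structure must account for the size of this effect.

\citet{YS} base their test on the largest normalized difference between intra- and inter-community edge densities. Their Theorem 2.1 gives an explicit cutoff and asserts that the type-I error tends to zero and the power tends to one. Their argument, the only earlier one we know of, treats the two hypotheses separately and splits the statistic into its numerator and denominator under each. It uses four applications of Hoeffding's inequality, a union bound over the $K^n$ assignments of $n$ nodes to $K$ communities, and an oracle assignment under the alternative.

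The main contribution of this paper is a simpler proof. The statistic is an affine function of the fraction of edges that lie inside communities. Its estimation error, multiplied by the observed density, is therefore \emph{exactly linear} in the noise. So the ratio never has to be split, and both conclusions can be read from one two-sided inequality on one event. The probability needed is Markov's inequality and a union bound. The proof also shows where the original statement must be corrected.

The probabilistic ideas are not new. Bounding a noise quadratic form over all sign vectors is standard; see \citet[Lemma 4.1]{GV}. Passing from many communities to two by merging them at random appears in \citet{CW} for correlation clustering and in \citet{DT} for modularity; see also \citet[Theorem 2.2]{MS25}. Uniform concentration over assignments was used to prove consistency by \citet{BC}. None of these results is assumed below.

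The paper proceeds as follows. Section \ref{sec:test} defines the test and states the theorem. Section \ref{sec:limits} shows that the qualifications in the statement cannot be dropped, and Section \ref{sec:disc} concludes. All proofs are collected at the end.

\section{Model parameter and baseline-value test}\label{sec:test}

\subsection{Notation}

Let $A$ be the adjacency matrix of a simple undirected network on $n$ nodes, and let $N=\binom n2$. We write $A\sim P$ if the entries $A_{ij}$, $i<j$, are independent $\mathsf{Bernoulli}(P_{ij})$ variables. The matrix $P\ne0$ and the number of communities $K=K_n\ge2$ may depend on $n$. For an assignment $\bc\in\{1,\dots,K\}^n$, let $\mi$ be the number of pairs $i<j$ with $c_i=c_j$, and let $\mo=N-\mi$. For a symmetric matrix $M$, put
\[
S(M)=\sum_{i<j}M_{ij},\qquad S_{\bc}(M)=\sum_{i<j:\,c_i=c_j}M_{ij}.
\]
The expected and observed edge densities are $\bar p=S(P)/N$ and $\hat p=S(A)/N$.

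\subsection{The \textsf{E2D2} parameter and estimator}

The difference between the intra- and inter-community averages of $M$ is
\begin{equation}\label{eq:U}
U(\bc,M)=\frac{S_{\bc}(M)}{\mi}-\frac{S(M)-S_{\bc}(M)}{\mo}
=wS_{\bc}(M)-\frac{S(M)}{\mo},\qquad w=\frac1{\mi}+\frac1{\mo}.
\end{equation}
The maximal Expected Edge Density Difference (\textsf{E2D2}) parameter of \citet{YS} and its estimator are
\[
\tilde\gamma(P)=\max_{\bc}\frac{U(\bc,P)}{K\bar p},\qquad
\tilde T(A)=\max_{\bc}\frac{U(\bc,A)}{K\hat p},
\]
where both maxima run over a given non-empty set of candidate assignments.

\subsection{Baseline-value test}

Fix a baseline $\gamma_0\ge0$ and a tolerance $\epsilon>0$. The test of $H_0:\tilde\gamma(P)\le\gamma_0$ against $H_1:\tilde\gamma(P)>\gamma_0$ rejects when
\begin{equation}\label{eq:C}
\tilde T(A)>C=\left(\gamma_0+\frac{k_n}{K\hat p}\right)(1+\epsilon),
\qquad k_n=\left(\frac{\log K}{n}\right)^{1/2}.
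\end{equation}
It does not reject if the network has no edges. The assumptions are those of \citet{YS}.

\medskip\noindent
\emph{A1. There is a $\delta>0$ such that, for all large $n$, every candidate assignment has two communities with at least $\delta n$ nodes each.}\\
\emph{A2. $K_n$ is known. It need not be bounded.}\\
\emph{A3. $k_n/(K_n\bar p)\to0$.}

\medskip\noindent
The original form of A1 asks that two communities of any candidate grow linearly. Applying it to the least balanced candidate for each $n$ gives the constant $\delta$.

\begin{theorem}\label{thm}
Let $A\sim P$, assume A1 and A2, and put $\Delta=\tilde\gamma(P)-(1+\epsilon)\gamma_0$.
\begin{enumerate}
\item[(a)] Under $H_0$, $\mathsf P\{\tilde T(A)>C\}\to0$, provided that
\begin{equation}\label{eq:proviso}
\gamma_0>0\qquad\text{or}\qquad \bar p(1-\bar p)/\log K_n\to0.
\end{equation}
\item[(b)] If $K_n\bar p\Delta/k_n\to\infty$, then $\mathsf P\{\tilde T(A)>C\}\to1$. In particular, if A3 holds and $\gamma_1=\liminf\tilde\gamma(P)>\gamma_0$, the power tends to one for every $\epsilon$ small enough that $(1+\epsilon)\gamma_0<\gamma_1$.
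\item[(c)] If $k_n$ is replaced by $12\delta^{-2}k_n$ in the cutoff $C$, then (a) holds without \eqref{eq:proviso}, and (b) is unchanged.
\end{enumerate}
\end{theorem}

Part (b) contains the original power claim. It makes explicit the reading used in the original proof, which assumes A3, fixes the alternative and then takes $\epsilon$ small. Part (a) is the original type-I error claim with the addition of \eqref{eq:proviso}. This condition holds for every positive baseline, whenever $\bar p\to0$, and whenever $K_n\to\infty$. Without it the claim is false, as we show next, and part (c) supplies the repair.

\section{Limits of the baseline-value test}\label{sec:limits}

Nothing in this section is needed to prove Theorem \ref{thm}.

\subsection{Test against ER null}

In the Erd\H{o}s--R\'enyi (ER) model all $P_{ij}$ equal $\bar p$, so $H_0$ holds with $\gamma_0=0$.

\begin{proposition}\label{prop:er}
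Let $P$ be an ER model and $\gamma_0=0$. Let the candidates be all assignments having two communities with at least $\delta n$ nodes each. In both of the following settings A1--A3 hold, yet the type-I error of \eqref{eq:C} tends to one:
\begin{enumerate}
\item[(i)] $K=2$, $\bar p=1/2$, $\epsilon\le1/4$ and $0<\delta<1/2$;
\item[(ii)] $K\ge2$ and $\epsilon>0$ are fixed, $\bar p\to p\in(0,1)$, and $\delta=\delta(K,\epsilon,p)>0$ is small enough.
\end{enumerate}
\end{proposition}

If \eqref{eq:proviso} fails, then $\gamma_0=0$ and, along a subsequence, $K$ is constant and $\bar p$ has a limit in $(0,1)$. By (ii), then, \eqref{eq:proviso} is exactly the condition on $(\gamma_0,\bar p,K_n)$ under which the original type-I error claim holds for all null models and all candidate sets allowed by A1.

The discrepancy comes from one step of the original proof, where $\exp\{-2k^2/(Nw^2)\}$ is bounded by $\exp(-n^2k^2)$. Since $w\ge4/N$, the quantity $2k^2/(Nw^2)$ is in fact at most $n^2k^2/16$. Under A3 the margin $\epsilon\gamma_0$ absorbs the lost constant if $\gamma_0>0$, but at $\gamma_0=0$ there is no such margin.

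\subsection{Close or sparse alternatives}

The power claim requires both a small $\epsilon$ and a lower bound on the density.

\begin{proposition}\label{prop:power}
Assume A1 and A2. The rejection probability of \eqref{eq:C} tends to zero if (i) $\limsup\tilde\gamma(P)<(1+\epsilon)\gamma_0$ and $\gamma_0>0$, or if (ii) $\bar p/k_n\to0$.
\end{proposition}

\section{Discussion}\label{sec:disc}

We have derived both guarantees for the baseline-value test from one inequality. Because that inequality is non-asymptotic, it gives a little more. The test in Theorem \ref{thm}(c) has type-I error at most $2(2/e)^n$ at every $n\ge2/\delta$ for which the size bound in A1 holds. Also, the proof is unchanged if $\epsilon=\epsilon_n\to0$ with $n^{1/2}\epsilon_n\to\infty$. Under A3, this choice gives a single test whose power tends to one against every alternative with $\liminf\tilde\gamma(P)>\gamma_0$.

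The constant $12\delta^{-2}$ was chosen to keep the proof short and is too conservative for practical use. Finding the smallest valid constant for dense networks with $\gamma_0=0$ is a natural next step.

\section*{Technical Proofs}

Throughout, $W=A-P$ and $H(x)=\sum_{i<j}W_{ij}x_ix_j$ for $x\in\{\pm1\}^n$. We take $n$ large enough that A1 applies and $n\ge2/\delta\ge4$. Every candidate then has $\mi\ge\delta n(\delta n-1)\ge(\delta n)^2/2$ and $\mo\ge(\delta n)^2$, so
\begin{equation}\label{eq:sizes}
w\le 3/(\delta n)^2\qquad\text{and}\qquad N/\mi\le\delta^{-2}.
\end{equation}

\subsection*{Theorem \ref{thm}}

Put
\[
\sigma^2=\bar p(1-\bar p)+1/n,\qquad R=2\sigma n^{3/2},\qquad r=12\delta^{-2}\sigma n^{-1/2}.
\]
Since $\sigma^2\le1/2<\log K$, we have $r\to0$ and $r\le12\delta^{-2}k_n$.

\paragraph{The tail bound.}
By concavity, $\sum_{i<j}\mathsf E W_{ij}^2\le N\bar p(1-\bar p)\le n^2\sigma^2$. Let $t=1/(\sigma n^{1/2})\le1$. As $e^y\le1+y+y^2$ for $|y|\le1$, independence gives
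\[
\mathsf E\,e^{\pm tH(x)}\le\prod_{i<j}\bigl(1+t^2\,\mathsf E W_{ij}^2\bigr)\le e^{t^2n^2\sigma^2}=e^n.
\]
Since $tR=2n$, Markov's inequality yields $\mathsf P\{|H(x)|>R\}\le2e^{-n}$. So with probability at least $1-2(2/e)^n$ we have $|H(x)|\le R$ for all $x$. The rest of the proof is deterministic and takes place on this event.

For any $\bc$, the sum $S_{\bc}(W)$ is the average of $H(s_{c_1},\dots,s_{c_n})$ over $s\in\{\pm1\}^K$, because $s_ks_l$ averages to zero when $k\ne l$. Also $S(W)=H(1,\dots,1)$. Hence $|S_{\bc}(W)|\le R$ and $|S(W)|\le R$. In particular, $|\hat p-\bar p|\le R/N\le r$.

\paragraph{The identity.}
For a candidate $\bc$, let $\phi=S_{\bc}(P)/S(P)\in[0,1]$. By \eqref{eq:U},
\[
U(\bc,A)-\frac{\hat p}{\bar p}\,U(\bc,P)=w\{S_{\bc}(A)-\phi S(A)\}=w\{S_{\bc}(W)-\phi S(W)\},
\]
which is at most $2wR\le r$ in absolute value. Let $Z=\max_{\bc}U(\bc,A)-(1+\epsilon)\gamma_0K\hat p$, so that the test rejects exactly when $Z>(1+\epsilon)k_n$. Two functions that differ by at most $r$ have maxima that differ by at most $r$. Therefore
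\begin{equation}\label{eq:key}
|Z-K\hat p\Delta|\le r.
\end{equation}

\paragraph{The conclusions.}
(a) Under $H_0$, \eqref{eq:key} gives $Z\le r-\epsilon\gamma_0K\hat p$. So the test does not reject when $r\le k_n$, and this covers all large $n$ if $\bar p(1-\bar p)/\log K\to0$. Suppose instead that $\gamma_0>0$ and $r>k_n$. The latter implies $\bar p+1/n\ge\sigma^2>b$, where $b=\delta^4(\log2)/144$. For large such $n$ we get $\hat p\ge\bar p-r\ge b/2$, and so $Z\le r-\epsilon\gamma_0b<0$.

(b) Since $U(\bc,P)\le N\bar p/\mi$, \eqref{eq:sizes} gives $0<K\Delta\le K\tilde\gamma(P)\le\delta^{-2}$ for large $n$. By \eqref{eq:key}, $Z\ge K\bar p\Delta-(1+\delta^{-2})r$, and this lower bound divided by $k_n$ tends to infinity.

(c) The modified test rejects exactly when $Z>12(1+\epsilon)\delta^{-2}k_n$. Under $H_0$ we have $Z\le r\le12\delta^{-2}k_n$, and the proof of (b) applies as it stands. \qed

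\subsection*{Proposition \ref{prop:er}}

A1--A3 are immediate. It suffices to find, with probability tending to one, a candidate $\bc$ with $n^{1/2}U(\bc,A)>(1+\epsilon)(\log K)^{1/2}$. Let $W_{\text{out}}=S(W)-S_{\bc}(W)$. In the ER model $U(\bc,P)=0$, so \eqref{eq:U} gives
\begin{equation}\label{eq:er}
U(\bc,A)=U(\bc,W)=\frac N{\mi}\left\{\frac{S(W)}N-\frac{W_{\text{out}}}{\mo}\right\}.
\end{equation}
By Chebyshev's inequality $S(W)=O_p(n)$, meaning that $S(W)/n$ is bounded in probability.

(i) We use the greedy sign assignment known from spin glasses \citep{ALR}. For $j=1,\dots,n$ in turn, let $x_j$ be the sign of $Y_j=\sum_{i<j}W_{ij}x_i$, breaking ties with a fair coin. Given the edges and coins used in earlier steps, $Y_j$ is a sum of $j-1$ independent uniform $\pm\frac12$ variables. Thus the pairs $(Y_j,x_j)$ are independent, each $x_j$ is a uniform sign, $\mathsf E|Y_j|\sim\{j/(2\pi)\}^{1/2}$ and $\mathsf{Var}|Y_j|\le j/4$. By Chebyshev's inequality,
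\[
n^{-3/2}H(x)=n^{-3/2}\sum_j|Y_j|\to_P\tfrac23(2\pi)^{-1/2}.
\]
The two communities defined by $x$ have $n/2+o_p(n)$ nodes each. So this assignment is a candidate with probability tending to one, $N/\mi\to_P2$ and $\mo/n^2\to_P1/4$. Since $W_{\text{out}}=\{S(W)-H(x)\}/2$, \eqref{eq:er} gives
\[
n^{1/2}U(\bc,A)\to_P\tfrac83(2\pi)^{-1/2}>1.06>\tfrac54(\log2)^{1/2}.
\]

(ii) We select nodes by their edges to a fixed reference set, in the spirit of \citet{MS20}. Fix $a>(1+\epsilon)(\log K)^{1/2}$. Let $V_1$ consist of the first $\lfloor n/2\rfloor$ nodes and $V_2$ of the others, and set
\[
B=\Bigl\{i\in V_1:\ \sum_{j\in V_2}W_{ij}\le-an^{1/2}\Bigr\}.
\]
These row sums are independent and identically distributed. Divided by $n^{1/2}$, each converges in law to $\mathsf N(0,p(1-p)/2)$. Hence $|B|/n\to_P\beta$ for some $\beta\in(0,1/4)$. Take as communities the set $B$, then $K-2$ fixed nodes of $V_2$ as singletons, and then all remaining nodes. For $\delta<\beta$, this is a candidate with probability tending to one.

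There are three kinds of inter-community pairs. Those between $B$ and $V_2$ contribute at most $-a|B|n^{1/2}$ to $W_{\text{out}}$. Those between $B$ and $V_1\setminus B$ contribute $O_p(n)$ by Chebyshev's inequality, because the edges inside $V_1$ are independent of $B$. The others touch a singleton, so there are at most $Kn$ of them. Since $\mo\le n|B|+Kn$ and $N/\mi\ge1$, \eqref{eq:er} gives $n^{1/2}U(\bc,A)\ge a-o_p(1)$. \qed

\subsection*{Proposition \ref{prop:power}}

(i) Choose $\gamma'\in(\gamma_0,(1+\epsilon)\gamma_0)$ with $\tilde\gamma(P)\le\gamma'$ for all large $n$, and define $\epsilon'\in(0,\epsilon)$ by $(1+\epsilon')\gamma'=(1+\epsilon)\gamma_0$. The cutoff for $(\gamma',\epsilon')$ is at most $C$. By Theorem \ref{thm}(a), it is exceeded with probability tending to zero.

(ii) By \eqref{eq:sizes}, rejection requires $k_n<\max_{\bc}U(\bc,A)\le\delta^{-2}\hat p$. By Markov's inequality, this has probability at most $\bar p/(\delta^2k_n)\to0$. \qed

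\end{document}
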